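# Characterizing the Learnability of Set-Dependent Aggregation over Linear Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-dependent aggregation predicts choice by combining $\ell$ item score functions, and draws its expressive power from taking $\ell$ large. This raises the question of which aggregation mechanisms can be learned from fewer examples than they have parameters. Rosenfeld, Oshiba and Singer conjectured that a suitable "violation complexity" could characterize learnability.

We give two characterizations for a fixed mechanism applied to linear scores of $d$ features, with no restriction on $\ell$. The first covers every mechanism that reads each score function through finitely many linear comparisons, including all rules based on rankings. Its Natarajan dimension is $d$ times the largest violation complexity of a single predictor, up to a logarithmic factor and a constant-factor change in $d$. The second covers arbitrary mechanisms that are stable under inverse-polynomial noise, on choice sets of fixed size. With Gaussian weights and random orthonormal choice sets, such a mechanism is learnable to every inverse-polynomial error from polynomially many examples if and only if it can be approximated, to every such error, by a function of the signs of polynomially many bounded-degree polynomials in the scores.

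## 1 Introduction

Whether a user prefers one item to another often depends on what else is on offer. A predictor that maximizes a single item score cannot reproduce this, since it obeys the *Independence of Irrelevant Alternatives* (IIA). Rosenfeld, Oshiba and Singer [18] proposed to learn $\ell$ score functions, or *selves*, and to combine them in a way that depends on the choice set. Their proposal builds on a theorem of Ambrus and Rozen [1], by which many mechanisms can express any choice behavior once there are enough selves.

The number of selves in that theorem grows with the number of IIA violations, and can be enormous. With linear scores of $d$ features the model has $d\ell$ parameters. One would hope that a well-chosen mechanism needs far fewer examples than this, and sometimes it does: adding up the scores leaves $d$ effective parameters for every $\ell$. But addition also restores IIA. The authors of [18] conjectured that the two effects are linked, and that some notion of violation complexity could characterize learnability exactly.

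We study this question for linear scores, the base class of their generalization bounds and experiments. We treat the mechanism as given and the scores as unknown, and we count examples rather than running time. Our contributions are as follows.

- **A violation complexity that determines sample complexity.** The violation complexity of a predictor is the number of different linear trade-offs that its choices reveal. Let $V(d)$ be its maximum over the predictors that a mechanism produces from $d$ features. For every comparison mechanism, the Natarajan dimension is at least $(d-1)V(d)$ and, up to a logarithmic factor, at most $dV(6d+6)$. Neither bound involves $\ell$ (Theorem 1).

- **Learnable comparison mechanisms are small committees.** For sets of size $k$, the selves that are pivotal with probability at least $e^{-\Theta(\sqrt{d/k})}$ cost $\Omega(d)$ examples each. A comparison mechanism of dimension $D\ll e^{\Theta(\sqrt{d/k})}$ is therefore close to one that consults only $O(D/d)$ selves (Theorem 2).

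- **A characterization for real-valued mechanisms.** For noise-stable mechanisms and fixed $k$, learnability on random instances is equivalent to approximability by polynomially many comparisons of bounded degree (Theorem 3). In particular, a fixed additive mechanism, under mild symmetry and growth conditions, remains learnable with superpolynomially many selves only if its score differences are polynomials (Corollary 2).

**Paper organization.** Sec. 1.1 discusses earlier work and Sec. 2 defines the model. Sec. 3 states the results, and Sec. 4 concludes. The appendices contain the proofs.

### 1.1 Related material

The number of selves needed to rationalize a choice function was studied in [10, 1]. Kalai [8] showed that rational choice on $N$ items is learnable from $O(N)$ examples, and Salant [19] treated majority rule in small committees. Kalai and Mossel [9] showed that monotone, neutral and symmetric rules on the voters' favorite items generate all choice functions once the society is large enough. They also note that Borda's rule generates only $\exp(O(N^3))$ of them. These works concern finite catalogs without features. The bounds of [18] do use features, but they are upper bounds in terms of norms and Lipschitz constants.

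For sets of two items, a ranking-based mechanism is a network with a threshold first layer and an arbitrary fixed top. Parameter counting bounds its VC dimension from above [3]. Lower bounds are known when the upper layers are trainable [2], and for particular tops such as unions [5]. We know of no earlier characterization for an arbitrary top. Work on multi-index models, such as [14], focuses on efficient algorithms for few scores. For wide additive networks, the Gaussian process limit [15] and the polynomial barrier for kernels [7] make Corollary 2 natural to expect. Theorem 3 assumes no architecture.

Our proofs use several known ideas: local shattering [6], Nisan's construction of certificates from sensitive blocks [16], hypercontractive sampling by random subspaces [12], Maurey's sampling argument, and the use of a learner as a one-way protocol [13].

## 2 Model

A choice set of $k\ge2$ items is a matrix $X\in\mathbb R^{k\times d}$ whose rows are the items. A choice is a position $y\in[k]$. The selves are the columns $\theta_1,\dots,\theta_\ell$ of $\Theta\in\mathbb R^{d\times\ell}$. A *mechanism* is a Borel map $M:\mathbb R^{k\times\ell}\to[k]$, and it defines the predictors
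$$h_\Theta(X)=M(X\Theta).$$

Let $D_M(d)$ be the Natarajan dimension of $\{h_\Theta\}$. This is the largest number of choice sets, each with two designated positions, on which every combination of designated choices is realized. Up to a factor $O(\log k)$, it determines the distribution-free agnostic sample complexity under the 0/1 loss [20, Ch. 29].

Throughout, $U$ is a standard Gaussian $k\times\ell$ matrix with columns $u_i$. Two mechanisms are *$\varepsilon$-close* if $\Pr[M(U)\ne M'(U)]\le\varepsilon$.

A mechanism is *additive* if
$$M(U)=\operatorname*{argmax}_{y}\ \sum_{i=1}^{\ell}\varphi_y(u_i)\tag{1}$$
for some $\varphi:\mathbb R^k\to\mathbb R^k$, with ties going to the lowest position. When the weights $w$ and reference points $r$ of [18] act on each self separately, their model has this form, with $\varphi_y(u)=w(u)\,\mu(u_y-r(u))$.

### 2.1 Comparison mechanisms

Fix a finite set $\mathcal T\subset\mathbb R^k$ of pairwise non-parallel *tests*. We orient them so that some $u_0$ has $\langle v,u_0\rangle>0$ for all $v\in\mathcal T$, which only fixes the way ties are broken. The *report* of a score vector $u\in\mathbb R^k$ is
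$$\sigma(u)=\big(\mathbf 1\{\langle v,u\rangle\ge0\}\big)_{v\in\mathcal T}.$$

**Definition 1.** $M$ is a **comparison mechanism** if $M(U)=f(\sigma(u_1),\dots,\sigma(u_\ell))$ for some function $f$.

Nothing is assumed about $f$. The *ranking tests* $e_y-e_{y'}$, $y<y'$, give every rule based on the selves' rankings of the set. Other tests express gains and losses relative to a mean or mid-range reference point, or range-normalized scores rounded to any finite precision.

## 3 Theoretical Analysis

We first treat comparison mechanisms, for which the bounds are non-asymptotic and distribution-free. We then turn to general mechanisms.

### 3.1 Violation complexity

For a test $v$ and a vector $\vartheta\ne0$, let $H(v,\vartheta)=\{X: v^\top X\vartheta=0\}$.

**Definition 2 (Violation complexity).** A predictor $h$ **reveals** the line $\mathbb R\vartheta$ if there are a test $v$ and an open ball centered on $H(v,\vartheta)$ such that $h$ is constant on each of the two open half-balls, with different values. The **violation complexity** $V(h)$ is the number of revealed lines. For a comparison mechanism,
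$$V_M(d)=\max_{\Theta\in\mathbb R^{d\times\ell}}V(h_\Theta).$$

A revealed line is a trade-off between features at which the choice switches. The quantity $V(h)$ depends on the behavior of $h$ and not on its parameters. It is a version of the multi-self count of [10, 1] for items with features.

**Claim 1.** *Let $M$ be a comparison mechanism.*

1. *$V(h_\Theta)$ is the least number of linear scores whose reports determine $h_\Theta$ outside a null set. In particular, $V_M(d)\le\ell$.*
2. *For ranking tests, if $h_\Theta$ maximizes one strict total order on $\mathbb R^d$ in all sets of distinct items, then $V(h_\Theta)\le1$.*

Our first main result says that the most complex single predictor determines how hard the whole class is to learn (Appendix A).

**Theorem 1.** *There is an absolute constant $C$ such that, for every comparison mechanism $M$ and every $d$, with $V^+=V_M(6d+6)$,*
$$(d-1)\,V_M(d)\ \le\ D_M(d)\ \le\ C\,d\,V^+\log\big(2+|\mathcal T|V^+\big).$$
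*Moreover, every $\Theta\in\mathbb R^{d\times\ell}$ has a set of at most $V^+$ columns such that no change to the other columns changes $h_\Theta$.*

The upper bound does not follow from counting predictors of small complexity. For $k=2$ and fixed $d$, generic $V$ selves cut out on the order of $V^{d-1}$ cells, and every labeling of these cells has complexity at most $V$. The proof uses the fact that all predictors in the class share one mechanism.

Three examples show the scope of the theorem.

- *$V$ can be far below the number of relevant selves.* Take $k=2$, and let $T$ selves spell the address of one of $2^T$ other selves, whose report decides. All selves matter to $f$. Yet at most $(T+1)^d$ addresses occur for a given $\Theta$, so $V_M(d)\le T+(T+1)^d$.
- *The logarithm is needed.* Unions of $\ell$ homogeneous half-spaces have dimension $\Omega(d\ell\log\ell)$ for $d\ge5$ [5].
- *$V^+$ cannot be replaced by $V_M(d)$.* Let the ranking reported by one self name one of $k!$ other selves. Output position 1 if the two report the same ranking, and position 2 otherwise. Then $V_M(1)\le1$ and $D_M(1)\ge k!$.

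### 3.2 Influence and committees

Violation complexity can be bounded from below directly from the mechanism. Say that self $i$ is *pivotal* at $U$ if some replacement of $u_i$ changes $M(U)$. Let $\tau_i$ be the probability of this event.

**Theorem 2.** *Let $M$ be a comparison mechanism, and suppose that $n=\lfloor (d-6)/(6k)\rfloor\ge1$. Then*
$$V_M(d)\ \ge\ \frac1{15}\sum_{i=1}^{\ell}\min\big\{1,\ e^{\sqrt n}\,\tau_i\big\}.$$

**Corollary 1.** *In the same setting, put $K=15D_M(d)/(d-1)$.*

1. *$M$ is $Ke^{-\sqrt n}$-close to a comparison mechanism that reads at most $K$ selves.*
2. *Suppose that $M$ is invariant under a transitive group of permutations of the selves, and that no outcome has probability above $1-\beta$. Then*
$$D_M(d)\ge\tfrac1{15}(d-1)\min\{\ell,\ \beta e^{\sqrt n}\}.$$

Thus, for $\ell\le\beta e^{\sqrt n}$, parameter counting is tight up to a logarithm for every such symmetric mechanism. This includes Borda's rule, although on a finite catalog its dimension is polynomial in the number of items for every $\ell$. The proofs are in Appendix B.

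### 3.3 General mechanisms

Real-valued scores offer a second route to learnability. A sum of scores, or of squared scores, consults every self and still has few degrees of freedom. We show that, for stable mechanisms, polynomial pooling of this kind accounts for all learnable cases.

Fix $k$. Consider a family of mechanisms $M_d$, one for each $d$, with any number $\ell(d)$ of selves. Below, the exponents $a,b,j$ may depend on $c$ but not on $d$, and each statement is required for all large $d$.

**Definition 3.** The family is **stable** if for every $c>0$ there is $b>0$ such that
$$\Pr\big[M_d(U)\ne M_d(\rho U+\sqrt{1-\rho^2}\,W)\big]\le d^{-c}\qquad\text{for }\rho=1-d^{-b},$$
where $W$ is an independent copy of $U$.

**Definition 4.** Let $\Theta$ be standard Gaussian, and draw choice sets independently and uniformly from the $k\times d$ matrices with orthonormal rows. The family is **learnable on average** if for every $c>0$ there is $a$ such that some learner, given $M_d$ and $d^a$ sets labeled by $h_\Theta$, has expected error at most $d^{-c}$ on a new set.

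**Definition 5.** A **polynomial mechanism of order $j$** has the form
$$f\big(\mathbf 1\{P_1(U)\ge0\},\dots,\mathbf 1\{P_q(U)\ge0\}\big),$$
where $q\le d^j$, each $P_s$ is a polynomial of degree at most $j$, and $f$ is arbitrary.

**Theorem 3.** *For fixed $k$ and a stable family, the following are equivalent.*

- *(a) The family is learnable on average.*
- *(b) For every $c$ there is $a$ such that $M_d$ is $d^{-c}$-close to a mechanism $M'$ with $D_{M'}(d)\le d^a$.*
- *(c) For every $c$ there is $j$ such that $M_d$ is $d^{-c}$-close to a polynomial mechanism of order $j$.*

*Moreover, (c) implies stability. Hence (c) describes exactly the families that are both stable and learnable on average.*

The main implication is (a)$\Rightarrow$(c), which extracts polynomials from an arbitrary learner. A learner predicts on a test set from training sets that are almost orthogonal to it. So the value of the mechanism at $U$ can be recovered from its values at points that depend only weakly on $U$. We iterate this on a smoothed mechanism until a low-degree expansion becomes accurate (Appendix C).

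The criterion settles the additive case.

**Corollary 2.** *Fix a map $\varphi:\mathbb R^k\to\mathbb R^k$ that commutes with permutations of the coordinates and satisfies*
$$\|\varphi(u)-\varphi(u')\|\le C(1+\|u\|+\|u'\|)^C\|u-u'\|$$
*for some $C$. Suppose that $\log\ell(d)/\log d\to\infty$. Then the family (1) is learnable on average if and only if all the differences $\varphi_y-\varphi_{y'}$ are polynomials.*

For example, the kinked tanh of [18], with equal weights and a mean reference point, gives bounded non-constant differences. It therefore admits no polynomial sample bound for the 0/1 loss that is uniform in $\ell$. This does not rule out bounds that assume a margin.

## 4 Conclusions

For comparison mechanisms over linear scores, violation complexity characterizes sample complexity in the sense of Theorem 1, as anticipated in [18]. In the range of Corollary 1, such a mechanism can beat parameter counting only by nearly ignoring most of its selves. Stable real-valued mechanisms have one further option, which is to pool the selves through polynomials of bounded degree.

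Two directions remain open. Theorem 3 does not classify unstable real-valued mechanisms, and it does not give the best relation between the sample exponent and the degree. Our results are also purely statistical, and do not say which learnable mechanisms can be trained efficiently.

## References

[1] A. Ambrus and K. Rozen. Rationalising choice with multi-self models. *The Economic Journal*, 125, 2015.

[2] P. Bartlett. Vapnik–Chervonenkis dimension bounds for two- and three-layer networks. *Neural Computation*, 5, 1993.

[3] E. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1, 1989.

[4] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

[5] M. Csikós, N. Mustafa and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 20, 2019.

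[6] Y. Erlich, D. Chazan, S. Petrack and A. Levy. Lower bound on VC-dimension by local shattering. *Neural Computation*, 9, 1997.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.

[8] G. Kalai. Learnability and rationality of choice. *Journal of Economic Theory*, 113, 2003.

[9] G. Kalai and E. Mossel. Sharp thresholds for monotone non-Boolean functions and social choice theory. arXiv:1011.3566.

[10] G. Kalai, A. Rubinstein and R. Spiegler. Rationalizing choice functions by multiple rationales. *Econometrica*, 70, 2002.

[11] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 20, 2011.

[12] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

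[13] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

[14] H. Latourelle-Vigeant and T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

[15] R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

[16] N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20, 1991.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] N. Rosenfeld, K. Oshiba and Y. Singer. Predicting choice with set-dependent aggregation. arXiv:1906.06365.

[19] Y. Salant. On the learnability of majority rule. *Journal of Economic Theory*, 135, 2007.

[20] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## Appendix A: Violation Complexity

We use the following form of Sauer's lemma. If $P$ ranges over a vector space of real functions of dimension at most $B$, then $\mathbf 1\{P\ge0\}$ takes at most $(em/B)^B$ patterns on any $m\ge B$ points.

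### A.1 Walls

Fix $\Theta$. Its *walls* are the hyperplanes $H(v,\theta_i)$ with $v\in\mathcal T$ and $\theta_i\ne0$. The normal of $H(v,\theta)$ is $v\theta^\top$. So two such hyperplanes coincide only if they have the same test and parallel vectors $\theta$.

Call $X$ *generic* if it lies on no wall. The predictor $h_\Theta$ is locally constant at generic sets. Hence a hyperplane that witnesses a revealed line is a wall, since otherwise it would contain a generic point of the witnessing ball.

**Lemma 1.** *If $X,X'$ are generic and $h_\Theta(X)\ne h_\Theta(X')$, then some self $i$ has different reports at $X$ and $X'$, and $\mathbb R\theta_i$ is revealed.*

*Proof.* Move $X'$ slightly, keeping all its reports, so that the segment from $X$ to $X'$ avoids all intersections of distinct walls. The predictor changes across some point of the segment, and this point lies on exactly one wall $H(v,\theta_i)$. A small ball around it meets no other wall, so it witnesses that $\mathbb R\theta_i$ is revealed. A linear function changes sign at most once on a segment. So the reports of $i$ at the endpoints differ. ∎

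*Proof of Claim 1.* (1) On generic sets, the report of a self determines the reports of its nonzero multiples. By Lemma 1, one vector from each revealed line therefore determines $h_\Theta$ on generic sets. Conversely, suppose a finite family of scores omits a revealed line. Then its reports are constant on some small ball that is centered on the witnessing hyperplane and contained in the witnessing ball. On this small ball, $h_\Theta$ takes two values on open sets.

(2) We may assume $d\ge2$. Let $\succ$ be the order, and let $\mathbb R\vartheta$ be revealed by the test $e_y-e_{y'}$. Shrink and recenter the ball so that all its sets have distinct items.

The two choices on the ball must be $y$ and $y'$. Otherwise, moving one of these two items across the wall would reverse the choice between two items that do not move. After changing the sign of $\vartheta$ if needed, $y$ is chosen on the side where $\langle\vartheta,x_y-x_{y'}\rangle>0$.

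Let $z_0=x_y-x_{y'}$ at the center, and let
$$\mathcal P=\{z:\ x+\lambda z\succ x\text{ for all }x\text{ and all }\lambda>0\}.$$
Rankings are unchanged when the set is translated or dilated. So $\mathcal P$ contains $z_0+w$ and $-z_0+w$ for every short $w$ with $\langle\vartheta,w\rangle>0$. By transitivity $\mathcal P$ is closed under addition, so it contains the open half-space of $\vartheta$. Two non-parallel such half-spaces would put some $z$ and $-z$ in $\mathcal P$, which is impossible. ∎

### A.2 The lower bound in Theorem 1

Let $h_\Theta$ reveal the lines of $\vartheta_1,\dots,\vartheta_V$, with tests $v_1,\dots,v_V$. The linear map $X\mapsto X^\top v_t$ sends $H(v_t,\vartheta_t)$ onto $\vartheta_t^\perp$. We can therefore choose sets $X_{t,1},\dots,X_{t,d-1}$ in the witnessing ball, on this wall and on no other, such that the vectors $X_{t,j}^\top v_t$ are linearly independent.

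Given any signs $s_{t,j}$, choose $w_t$ with $v_t^\top X_{t,j}w_t=s_{t,j}$ for all $j$. Replace each self of the form $\lambda\vartheta_t$, $\lambda\neq0$, by $\lambda(\vartheta_t+\eta w_t)$.

For small $\eta>0$, all nonzero test values at the chosen sets keep their signs. At $X_{t,j}$, the test $v_t$ of each self parallel to $\vartheta_t$ takes the sign that it originally had on side $s_{t,j}$ of the wall. The new predictor therefore makes the choice that $h_\Theta$ makes on that side. So the $(d-1)V$ sets are shattered. ∎

### A.3 The upper bound in Theorem 1

Given alternative vectors $\theta_j'$, let $\Theta^B$ be obtained from $\Theta$ by replacing $\theta_j$ with $\theta_j'$ for $j\in B$. The next lemma places many different parameter settings inside one predictor.

**Lemma 2 (Lifting).** *Let $\Theta\in\mathbb R^{d\times\ell}$, and let $B_1,B_2,\dots$ be disjoint sets of selves with union $J$. Suppose that $h_{\Theta^{B_t}}\ne h_{\Theta^{B_t\setminus\{i\}}}$ for every $t$ and every $i\in B_t$. Then $V_M(6d+6)\ge|J|$.*

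*Proof.* Let $t(j)$ be the index of the block containing $j$. For $j\notin J$, put $t(j)=0$ and $\theta_j'=\theta_j$. For each $i\in J$, choose a set $X_i$ on which the two predictors in the hypothesis differ.

Append the column $\gamma u_0$ to each $X_i$, and append a coordinate $1$ to each $\theta_j$ and $\theta_j'$. For small $\gamma>0$, this preserves the reports of all $X_i\theta_j$ and $X_i\theta_j'$ and removes all ties. Now define, in dimension $6(d+1)$,
$$\widetilde X(t,s)=[\,X,\ tX,\ t^2X,\ X,\ sX,\ s^2X\,],$$
$$\widetilde\theta_j=\big((t(j)^2+\eta^2)\theta_j,\ -2t(j)\theta_j,\ \theta_j,\ \eta j^2\theta_j',\ -2\eta j\theta_j',\ \eta\theta_j'\big).$$
Then
$$\widetilde X(t,s)\,\widetilde\theta_j=\big((t-t(j))^2+\eta^2\big)X\theta_j+\eta(s-j)^2X\theta_j'.$$

Take $X=X_i$, $t=t(i)$ and $s\in\{0,i\}$. As $\eta\downarrow0$, the second term dominates if $t(j)=t$ and $j\ne s$. The first term dominates in all other cases. So for small $\eta$ there are no ties, and:

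- the reports at $\widetilde X_i(t,0)$ are those of $\Theta^{B_t}$ at $X_i$;
- the reports at $\widetilde X_i(t,i)$ are those of $\Theta^{B_t\setminus\{i\}}$ at $X_i$.

Perturb the $\widetilde\theta_j$ so that they are pairwise non-parallel, keeping these finitely many strict signs. For each $i\in J$, we now have two generic sets with different choices whose reports differ only at self $i$. By Lemma 1, the $|J|$ distinct lines $\mathbb R\widetilde\theta_i$ are all revealed. ∎

**Lemma 3 (Certificates).** *For every $\Theta\in\mathbb R^{d\times\ell}$ there is $J\subseteq[\ell]$ with $|J|\le V^+$ such that $h_{\Theta'}=h_\Theta$ whenever $\Theta'$ agrees with $\Theta$ on $J$.*

*Proof.* Call a set of selves *sensitive* if some replacement of its columns changes the function $h_\Theta$. Take a maximal family $B_1,B_2,\dots$ of pairwise disjoint, inclusion-minimal sensitive sets, each with a replacement that changes $h_\Theta$. Let $J$ be their union.

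By minimality, $h_{\Theta^{B_t\setminus\{i\}}}=h_\Theta\ne h_{\Theta^{B_t}}$ for all $i\in B_t$. So $|J|\le V^+$ by Lemma 2. If the complement of $J$ were sensitive, it would contain a further minimal sensitive set, contradicting maximality. ∎

Now fix $m\ge d$ choice sets. By Sauer's lemma, one self has at most $S=(em|\mathcal T|/d)^d$ report patterns on them. Choose one vector for each pattern, and draw the columns of $\Theta'$ independently and uniformly from these vectors.

Take any $\Theta$, with its set $J$ from Lemma 3. With probability at least $S^{-V^+}$, every column of $\Theta'$ in $J$ has the same pattern as the corresponding column of $\Theta$. In that case, substituting these columns of $\Theta$ into $\Theta'$ changes no report on the $m$ sets. By Lemma 3, $h_{\Theta'}$ then agrees with $h_\Theta$ on them.

So every realizable labeling has probability at least $S^{-V^+}$, and there are at most
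$$(em|\mathcal T|/d)^{dV^+}$$
labelings. If the $m$ sets are shattered, then $m/d\le V^+\log_2(e|\mathcal T|m/d)$, which gives the stated bound. The case $D_M(d)<d$ is immediate if $V^+\ge1$. If $V^+=0$, Lemma 3 shows that the class has a single predictor. ∎

## Appendix B: Influence and Committees

We use Gaussian hypercontractivity [17, Ch. 11]. If $U,U'$ are $\rho$-correlated standard Gaussians and $E$ has Gaussian measure $\tau$, then
$$\Pr[U\in E,\ U'\in E]\le\tau^{2/(1+|\rho|)}.$$

*Proof of Theorem 2.* For $z\in\{\pm n^{-1/2}\}^n$, let $X_z\in\mathbb R^{k\times kn}$ have rows $e_y\otimes z$. Let $\Theta\in\mathbb R^{kn\times\ell}$ be standard Gaussian. Then $X_z\Theta$ and $X_{z'}\Theta$ are standard Gaussian matrices with correlation $\rho=\langle z,z'\rangle$.

Fix $i$ with $\tau_i>0$. Let $Z_i$ be the fraction of $z$ for which $i$ is pivotal at $X_z\Theta$, so that $\mathbb EZ_i=\tau_i$. Put $\lambda=\min\{\ln(1/\tau_i),\sqrt n\}$. Since $(1-|\rho|)/(1+|\rho|)\ge\max\{0,1-2|\rho|\}$,
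$$\mathbb EZ_i^2\ \le\ \tau_i\,\mathbb E_{z,z'}\,\tau_i^{\frac{1-|\rho|}{1+|\rho|}}\ \le\ \tau_ie^{-\lambda}\,\mathbb E_{z,z'}\,e^{2\lambda|\rho|}\ \le\ 2\tau_ie^{-\lambda}e^{2\lambda^2/n}.$$
The last step holds because $\rho$ is an average of $n$ independent signs. As $2e^2<15$,
$$\Pr[Z_i>0]\ \ge\ \frac{(\mathbb EZ_i)^2}{\mathbb EZ_i^2}\ \ge\ \frac{\tau_ie^{\lambda}}{15}\ =\ \frac{\min\{1,e^{\sqrt n}\tau_i\}}{15}.$$

Fix $\Theta$ for which the number of $i$ with $Z_i>0$ is at least its expectation. For each such $i$ there are $z$ and $u'$ such that replacing column $i$ of $X_z\Theta$ by $u'$ changes the outcome. Setting $\theta_i'=X_z^\top u'$ gives $h_{\Theta^{\{i\}}}\ne h_\Theta$.

Lemma 2 with singleton blocks now gives the bound for $V_M(6kn+6)$. Finally, $6kn+6\le d$, and $V_M$ is nondecreasing because selves can be padded with zeros. ∎

*Proof of Corollary 1.* Resampling a set $I$ of columns one at a time changes $M(U)$ with probability at most $\sum_{i\in I}\tau_i$.

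For (1), let $J=\{i:\tau_i\ge e^{-\sqrt n}\}$. Theorems 1 and 2 give $|J|\le K$ and $\sum_{i\notin J}\tau_i\le Ke^{-\sqrt n}$. Resample the columns outside $J$, and fix the best values for them.

For (2), all the $\tau_i$ are equal. Resampling every column changes the outcome with probability at least $\beta$, so $\tau_i\ge\beta/\ell$. Now apply Theorems 2 and 1. ∎

## Appendix C: General Mechanisms

We use two standard facts.

- A class of Natarajan dimension $D$ has at most $(mk^2)^D$ labelings of $m$ points [20, Ch. 29].
- For $N$ loss functions with values in $[0,1]$ and $q$ samples, empirical risk minimization has expected excess risk at most $\sqrt{2\ln(2N)/q}$. This follows from Hoeffding's lemma.

Random choice sets are always distributed as in Definition 4. For each such $X$ and a standard Gaussian $\Theta$, the matrix $X\Theta$ is standard Gaussian.

### C.1 The direct implications

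**(c) implies (b).** Each $P_s(X\Theta)$ is a polynomial of degree at most $j$ in the entries of $X$. Such polynomials form a space of dimension at most $B=(kd+1)^j$. A polynomial mechanism thus has at most $(em/B)^{Bq}$ labelings of $m\ge B$ sets. Its Natarajan dimension is $O(Bq\log(2+q))$.

**(b) implies (a).** Let $M'$ be $\eta$-close to $M_d$, with dimension at most $D$, where $D\ge1$. Suppose that $N$ of its predictors pairwise disagree with probability greater than $\eta$. By a union bound, some $m=\lceil2\ln N/\eta\rceil$ sets distinguish all of them. Hence $N\le(mk^2)^D$, and so $\ln N=O(D\log(Dk/\eta))$.

A maximal such collection is an $\eta$-cover of the predictors of $M'$. On average over $\Theta$, its best member has error at most $2\eta$ against $h_\Theta$. Empirical risk minimization over the cover has expected error at most $3\eta$ with $\mathrm{poly}(D/\eta)$ samples.

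**(c) implies stability.** We use the argument of [11]. For a nonzero polynomial $P$ of degree at most $j$, the function $\alpha\mapsto P(U\cos\alpha+W\sin\alpha)$ almost surely has at most $2j$ zeros in a period. Its law is invariant under shifts of $\alpha$. So its signs at $0$ and $\arccos\rho$ differ with probability at most $j\arccos(\rho)/\pi\le j\sqrt{1-\rho}$.

Apply (c) with exponent $c+1$. The probability in Definition 3 is then at most $2d^{-c-1}+jd^{\,j-b/2}$, which is below $d^{-c}$ for large $b$ and $d$.

### C.2 Learnability implies polynomial structure

Assume (a). Fix a position $y$ and $\rho\in(0,1)$, and define
$$G=\mathbf 1\{M_d=y\},\qquad\Phi(U)=\mathbb E_W\,G\big(\rho U+\sqrt{1-\rho^2}\,W\big),\qquad L(U,t)=\mathbf 1\{\Phi(U)\ge t\}.$$
Call $(U,t)$ a *standard pair* if $U$ is standard Gaussian and $t$ is independent of $U$ and uniform on $[0,1]$.

**Lemma 4 (Self-reduction).** *For every $c$ there is $a'$, independent of $\rho$, such that for large $d$ the following procedure exists. On a standard pair $(U,t)$, it makes at most $d^{a'}$ queries $L(R_sU+W_s,\,t_s)$. Here $R_s\in\mathbb R^{k\times k}$, $W_s$ and $t_s$ come from auxiliary randomness independent of $(U,t)$, and the $t_s$ are fresh uniform variables. Moreover:*

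1. *The output depends only on $t$, the auxiliary randomness and the answers. It equals $L(U,t)$ with probability at least $1-d^{-c}$.*
2. *Conditionally on $R_s$, query $s$ is a standard pair.*
3. *$\|R_s\|_{\rm op}\le d^{-1/3}$, except with probability at most $2k^2\exp(-d^{1/3}/(2k^2))$.*

*Proof.* Put $\eta=d^{-2c}/4$. We first show that the function $X\mapsto\Phi(X\Theta)$ is learnable.

Take a learner from (a) with expected error at most $\eta$ and $m=d^{O(1)}$ samples. By averaging, fix its training sets and its internal randomness. It then has at most $k^m$ possible outputs. This gives a collection $\mathcal H$ of at most $k^m$ Boolean functions with
$$\mathbb E_\Theta\min_{g\in\mathcal H}\mathbb E_X|g(X)-G(X\Theta)|\le\eta.$$

Let $T=\lceil\eta^{-2}\rceil$. For $r\le T$, let $\Theta_r=\rho\Theta+\sqrt{1-\rho^2}Z_r$, with independent standard Gaussian $Z_r$. Each $\Theta_r$ is standard Gaussian. Given $X$ and $\Theta$, the values $G(X\Theta_r)$ are independent with mean $\Phi(X\Theta)$, so their average has expected absolute error at most $\eta$. Let $\mathcal H_T$ consist of all averages of $T$ members of $\mathcal H$. Then
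$$\mathbb E_\Theta\min_{g\in\mathcal H_T}\mathbb E_X|g(X)-\Phi(X\Theta)|\le2\eta,\qquad\ln|\mathcal H_T|\le mT\ln k.$$

Draw $q=\lceil\eta^{-2}\ln(2|\mathcal H_T|)\rceil=d^{O(1)}$ random sets $X_s$ and uniform thresholds $t_s$. Label $X_s$ by $L(X_s\Theta,t_s)$, whose conditional mean is $\Phi(X_s\Theta)$. Let $\hat g$ minimize the empirical squared loss over $\mathcal H_T$. For a new random set $X$,
$$\mathbb E\big(\hat g(X)-\Phi(X\Theta)\big)^2\le2\eta+\sqrt2\,\eta\le4\eta.$$
So for an independent uniform $t$, the bit $\mathbf 1\{\hat g(X)\ge t\}$ differs from $L(X\Theta,t)$ with probability at most $2\sqrt\eta=d^{-c}$.

The procedure plants its input in this experiment. It draws $X$, the $X_s$, the $t_s$ and a standard Gaussian matrix $Z$, and sets
$$\Theta=X^\top U+(I-X^\top X)Z.$$
Conditionally on all the sets, $\Theta$ is standard Gaussian, and $X\Theta=U$. Also $X_s\Theta=R_sU+W_s$, where $R_s=X_sX^\top$ and $W_s=X_s(I-X^\top X)Z$. This proves (1) and (2).

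Each entry of $R_s$ is an inner product of independent uniform unit vectors. It exceeds $x$ in absolute value with probability at most $2e^{-dx^2/2}$. Taking $x=d^{-1/3}/k$ gives (3). ∎

**Lemma 5 (Low-degree expansion).** *Let $R$ be fixed and let $W$ be independent of $U$, with $RU+W$ standard Gaussian. For every integer $s\ge1$ there is a polynomial $P_W(U)$ of degree less than $s$, with coefficients depending on $W$, such that*
$$\mathbb E\big(\Phi(RU+W)-P_W(U)\big)^2\le\left(\frac{\|R\|_{\rm op}^2}{1-\rho^2}\right)^{s}.$$

*Proof.* Write $F_n$ for the degree-$n$ Hermite component of a function $F$. For smooth $F$ with bounded derivatives, the Hilbert–Schmidt norm of the $s$-th derivative satisfies
$$\frac1{s!}\,\mathbb E\|\nabla^sF\|^2=\sum_n\binom ns\|F_n\|_2^2\ \ge\ \sum_{n\ge s}\|F_n\|_2^2.$$
The function $\Phi$ has bounded derivatives of all orders, and $\Phi_n=\rho^nG_n$.

Let $P_W$ be the Hermite truncation of $F(U)=\Phi(RU+W)$ below degree $s$. By the chain rule, $\|\nabla^sF(U)\|\le\|R\|_{\rm op}^s\|(\nabla^s\Phi)(RU+W)\|$. Averaging over $W$ bounds the squared error by
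$$\|R\|_{\rm op}^{2s}\sum_n\binom ns\rho^{2n}\|G_n\|_2^2.$$
Finally, $\binom ns\rho^{2(n-s)}(1-\rho^2)^s\le1$ for $n\ge s$, and $\sum_n\|G_n\|_2^2\le1$. ∎

*Proof that (a) implies (c).* Given $c$, put $c_1=c+1$. Choose $b$ from stability for the exponent $c_1$, and let $\rho=1-d^{-b}$. For a standard pair,
$$\Pr[L(U,t)\ne G(U)]=\mathbb E|G-\Phi|\le d^{-c_1}.$$

Apply Lemma 4 to $(U,t)$. Then apply it to each of its queries with fresh randomness, and continue for $N=\lceil3(b+1)/2\rceil$ levels. By property 2, every call receives a standard pair. If a level has at most $d^{A'}$ calls, run each of them with error $d^{-c_1-A'}$.

Since $N$ does not depend on $d$, the resulting tree has at most $d^A$ leaves for some constant $A$. By a union bound, evaluating the tree from the true answers at its leaves gives $L(U,t)$, except with probability $Nd^{-c_1}$.

Each leaf has the form $L(RU+W,t')$, where $R$ is the product of the $N$ matrices along its path. Given these matrices, $W$ is independent of $U$, and $RU+W$ is standard Gaussian. By property 3, outside an event of probability $o(d^{-c_1})$, every leaf satisfies
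$$\|R\|_{\rm op}^2\le d^{-2N/3}\le d^{-b-1}\le(1-\rho^2)/d.$$

Put $s=\lceil2(A+c_1)\rceil$, and replace the answer at each leaf by $\mathbf 1\{P_W(U)-t'\ge0\}$, with $P_W$ from Lemma 5. The threshold $t'$ is independent and uniform. So at a leaf satisfying the norm bound, the answer changes with probability at most
$$\mathbb E|\Phi(RU+W)-P_W(U)|\le d^{-s/2}.$$
Summing over the leaves gives at most $d^{-c_1}$.

We have computed $G(U)$ with error at most $(N+3)d^{-c_1}$. By averaging, fix $t$ and all the auxiliary randomness. What remains is a function of the signs of at most $d^A$ polynomials in $U$, each of degree less than $s$.

Do this for each of the $k$ positions, and output the first position whose bit is $1$, or position $1$ if there is none. For large $d$, this is a polynomial mechanism of constant order, with error at most $k(N+3)d^{-c-1}\le d^{-c}$. This completes the proof of Theorem 3. ∎

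### C.3 Proof of Corollary 2

If the differences are polynomials, then (1) is a polynomial mechanism, and Appendix C.1 shows that it is learnable on average.

Suppose they are not all polynomials. Subtracting the mean of the coordinates of $\varphi$ does not change the mechanism, so assume that $\sum_y\varphi_y=0$. Then $\varphi$ is not a polynomial map. By symmetry, $\varphi(u_i)$ has mean zero and covariance $\lambda^2(I-\mathbf 1\mathbf 1^\top/k)$ with $\lambda>0$. Put $S=\ell^{-1/2}\sum_i\varphi(u_i)$.

*The family is stable.* Let $S'$ be computed from a $\rho$-correlated copy of $U$. The growth condition gives $\mathbb E\|S-S'\|^2=O(1-\rho)$. By the Berry–Esseen theorem, two given coordinates of $S$ are within $2\gamma$ of each other with probability $O(\gamma+\ell^{-1/2})$. The choice therefore changes with probability
$$O\big(\gamma+\ell^{-1/2}+(1-\rho)/\gamma^2\big).$$
Taking $\gamma=(1-\rho)^{1/3}$ proves stability.

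Suppose now that the family is learnable on average. By Theorem 3, $M_d$ is $d^{-1}$-close to a polynomial mechanism $M'$ of some fixed order $j$. Choose a normalized Hermite polynomial $\psi$ on $\mathbb R^k$, of degree $n>2j$, such that $\xi=\mathbb E[\varphi\psi]\ne0$. Choose $y$ with $\xi_y\ne0$. Let $Q=\ell^{-1/2}\sum_i\psi(u_i)$, so that $\mathbb EQ^2=1$.

*$M_d$ is correlated with $Q$.* The pair $(S,Q)$ converges in law to a Gaussian pair $(S_\infty,Q_\infty)$ with $\mathbb E[Q_\infty\mid S_\infty]=\langle\xi,S_\infty\rangle/\lambda^2$. By symmetry,
$$\mathbb E\big[S_\infty\mathbf 1\{\operatorname{argmax}S_\infty=y\}\big]=\alpha(e_y-\mathbf 1/k)$$
for some $\alpha>0$. The coordinates of $\xi$ sum to zero, so uniform integrability gives
$$\mathbb E[Q\,\mathbf 1\{M_d=y\}]\to\alpha\xi_y/\lambda^2\ne0.$$

*$M'$ is not.* Discard zero polynomials, and normalize the others so that $\mathbb EP_s^2=1$. In $\mathbf 1\{M'=y\}$, replace each indicator $\mathbf 1\{P_s\ge0\}$ by a linear ramp of width $\gamma=(qd)^{-j}$, and extend the outer function multilinearly. Call the result $F$.

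The Carbery–Wright inequality [4] gives $\Pr[|P_s|\le\gamma]=O(j\gamma^{1/j})$. So $F$ differs from $\mathbf 1\{M'=y\}$ with probability $O(1/d)$. Since $Q$ has pure Hermite degree $n$, Gaussian integration by parts gives
$$|\mathbb E[QF]|=\frac1n\,|\mathbb E\langle\nabla Q,\nabla F\rangle|\le\frac1\gamma\sum_{s\le q}\big\|\langle\nabla Q,\nabla P_s\rangle\big\|_2.$$

Here $\langle\nabla Q,\nabla P_s\rangle=\ell^{-1/2}\sum_i\langle\nabla\psi(u_i),\nabla_{u_i}P_s\rangle$. The summands are orthogonal, because $\nabla\psi(u_i)$ is orthogonal to all polynomials of degree at most $2j-2$ in $u_i$.

Polynomials of degree at most $j$ satisfy $\|P\|_4\le3^{j/2}\|P\|_2$ [17]. With Cauchy–Schwarz, this shows that summand $i$ has second moment $O(\mathbb E\|\nabla_{u_i}P_s\|^2)$. Also $\sum_i\mathbb E\|\nabla_{u_i}P_s\|^2\le j$. Hence
$$|\mathbb E[QF]|=O(q\gamma^{-1}\ell^{-1/2})\to0,$$
since $q/\gamma$ is polynomial in $d$ and $\ell$ is superpolynomial.

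But $F$ and $\mathbf 1\{M_d=y\}$ take values in $[0,1]$ and differ with probability $O(1/d)$. By Cauchy–Schwarz, their correlations with $Q$ differ by $o(1)$. This is a contradiction. ∎
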